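# Distributed Circle Criterion Observers: A Short Proof without Diagonal Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the theorem of Wu and Allgöwer on distributed circle criterion observers. The theorem concerns plants with a monotone and a Lipschitz nonlinearity, observed over an undirected graph. Under an assumption that excludes finite escape time, it derives exponential convergence and an $\mathcal H_\infty$ bound from local matrix conditions. We obtain both the positivity and the decrease of the Lyapunov function from one counting inequality. The diagonal dominance hypothesis can therefore be replaced by positivity of the diagonal blocks, in this theorem and in the distributed KYP-Lemma.

## 1 Introduction

State estimation for linear systems goes back to Kalman [1] and Luenberger [2]. In its distributed form, several estimators each see a part of the output and exchange estimates with their neighbours. For linear plants, Ugrinovskii [3] certified the $\mathcal H_\infty$ performance of such a network by coupled local matrix inequalities.

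For plants with a monotone nonlinearity, Arcak and Kokotović [4] designed a single observer by the circle criterion. Wu and Allgöwer [5] combined the two approaches, using a Lyapunov matrix $P$ with an off-diagonal block for each edge of the graph. Their main result is [5, Theorem 3], and theirs is the only proof of it that we know. It builds on a distributed KYP-Lemma [5, Theorem 2], for which the Lyapunov derivative is expanded into triple sums, reindexed along the edges and regrouped. Positivity of $P$ is a separate matter there and has its own hypothesis. This is either a norm condition, which is treated by an eigenvalue theorem for block diagonally dominant matrices [6], or a further family of LMIs.

We prove the theorem without the KYP-Lemma, the blockwise expansion or any dominance condition. The reason this is possible is that the local matrix $Q_k$ of [5] is a symmetrized product, and one of its factors is the $k$-th block row of $P$. The quadratic form of $Q_k$ is thus already the $k$-th term of the linear part of the Lyapunov derivative. Moreover, it vanishes on the kernel of that row, and this forces $P>0$ once the diagonal blocks are positive definite.

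The estimators, the design conditions and the Lyapunov function are those of [5]. The treatment of the monotone term is due to [4], and balancing weighted neighbour terms is the device of [3, 5]. Restricting a matrix inequality to a kernel is the easy half of the projection lemma [7], and locating eigenvalues through nonsingularity is classical in Gershgorin theory, see [8]. What we add is the use of the factorization together with these two ideas, and the resulting removal of a hypothesis. No result of these papers is needed in the proofs.

Section 2 fixes the setting, and Section 3 contains the counting inequality and the positivity argument. Section 4 recovers the distributed KYP-Lemma. Section 5 proves the main theorem and does not depend on Section 4. An example follows in Section 6.

## 2 Preliminaries

Inequalities between symmetric matrices refer to definiteness, $|\cdot|$ is the Euclidean norm, and $*$ marks a block determined by symmetry.

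### 2.1 Communication graphs

Let $\mathcal G$ be an undirected graph on $\{1,\dots,N\}$ without loops. Vertex $k$ has degree $p_k$ and neighbourhood $\mathcal N_k=\{j_1,\dots,j_{p_k}\}$.

A block matrix $M$ with diagonal blocks $M_k$ is called *structured* if its off-diagonal blocks $M_{kj}$ vanish for $j\notin\mathcal N_k$. For such a matrix, a block vector $\xi=\operatorname{col}(\xi_1,\dots,\xi_N)$ and a scalar $\mu$, we write

$$
\mathbf M_k=\begin{bmatrix}M_k&M_{kj_1}&\cdots&M_{kj_{p_k}}\end{bmatrix},\qquad
\xi_{[k]}(\mu)=\operatorname{col}(\mu\xi_k,\xi_{j_1},\dots,\xi_{j_{p_k}}),
$$

and $\xi_{[k]}=\xi_{[k]}(1)$. Thus $(M\xi)_k=\mathbf M_k\xi_{[k]}$.

### 2.2 System model

The plant has state $x\in\mathbb R^n$, known input $u$, disturbance $w\in\mathcal L_2$ and outputs $y_1,\dots,y_N$:

$$
\dot x=Ax+B_\phi\phi(Hx)+B_\theta\theta(\widetilde Hx)+g(u)+B_ww,\qquad y_k=C_kx. \tag{1}
$$

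For a constant $\tau>0$ and all $a,b$ of the appropriate dimensions, the nonlinearities satisfy

$$
(a-b)^\top(\phi(a)-\phi(b))\ge0,\qquad \tau^2|\theta(a)-\theta(b)|^2\le|a-b|^2. \tag{2}
$$

The first inequality holds in particular if $\phi$ acts componentwise by nondecreasing functions, as in [5].

### 2.3 Problem statement

Estimator $k$ computes $\hat x_k$ from $u$, $y_k$ and the estimates of its neighbours. Its error is $e_k=x-\hat x_k$, and $e=\operatorname{col}(e_1,\dots,e_N)$.

Solutions are locally absolutely continuous. As is implicit in [5], we suppose that they exist locally and can be continued while they remain bounded. For the estimators below, this holds for instance if $\phi$ is continuous and $g(u(\cdot))$ is locally integrable. We also keep the standing assumption of [5].

**Assumption 1.** If $e$ is bounded on a finite time interval, then so is $x$.

**Problem 1.** Given weights $W_k\ge0$ and $\gamma>0$, find estimators with the following properties.

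(i) If $w=0$, then $e\to0$ exponentially.

(ii) For all $w\in\mathcal L_2$, with $I_0$ depending only on the initial errors,

$$
\sum_{k=1}^N\int_0^\infty e_k^\top W_ke_k\,dt\le N\gamma^2\|w\|_{\mathcal L_2}^2+I_0. \tag{3}
$$

## 3 A direct approach

### 3.1 Design conditions

Let $P$ and $\widetilde A$ be structured, with block rows $\mathbf P_k$ and $\mathbf A_k$ and blocks of size $n_k\times n_j$. Suppose that

$$
P=P^\top,\qquad P_k>0,\qquad \pi_k>0,\qquad \epsilon>0,\qquad \overline W_k\ge0, \tag{4}
$$

where $\pi_k,\epsilon$ are scalars and $\overline W_k$ are weighting matrices. Define

$$
\begin{aligned}
Q_k&=\mathbf P_k^\top\mathbf A_k+\mathbf A_k^\top\mathbf P_k,\\
S_k&=\operatorname{diag}\big(p_k\pi_kP_k+\epsilon I+\overline W_k,\ -\pi_{j_1}P_{j_1},\ \dots,\ -\pi_{j_{p_k}}P_{j_{p_k}}\big).
\end{aligned}\tag{5}
$$

The blocks of $Q_k$ are $P_kA_k+A_k^\top P_k$, $\;P_kA_{kj}+A_k^\top P_{kj}$ and $P_{ki}^\top A_{kj}+A_{ki}^\top P_{kj}$. Hence these are exactly the matrices in [5, (14), (15)].

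Vertex $k$ belongs to exactly $p_k$ neighbourhoods. For every $\xi$ and every $\mu\ge1$, this gives the *counting inequality*

$$
\begin{aligned}
\sum_k\xi_{[k]}(\mu)^\top S_k\,\xi_{[k]}(\mu)
&=\sum_k\xi_k^\top\big[(\mu^2-1)p_k\pi_kP_k+\mu^2(\epsilon I+\overline W_k)\big]\xi_k\\
&\ge\epsilon|\xi|^2+\sum_k\xi_k^\top\overline W_k\xi_k.
\end{aligned}\tag{6}
$$

### 3.2 Positivity

**Lemma 1.** *If (4) holds and $Q_k+S_k\le0$ for all $k$, then $P>0$.*

**Proof.** Let $P(\mu)$ be $P$ with its diagonal blocks multiplied by $\mu\ge1$. Suppose that $P(\mu)\xi=0$, that is, $\mathbf P_k\xi_{[k]}(\mu)=0$ for all $k$. By (5), the quadratic form of $Q_k$ vanishes at $\xi_{[k]}(\mu)$, so that of $S_k$ is nonpositive there. Then (6) gives $\xi=0$.

The smallest eigenvalue of $P(\mu)$ therefore has no zero on $[1,\infty)$. It is continuous in $\mu$, and it is positive for large $\mu$ because all $P_k>0$. Hence it is positive at $\mu=1$. ∎

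**Remark 1.** In [5, (17), (21)], positivity of $P$ is secured by requiring in addition, for all $k$, either

$$
\sum_{j\in\mathcal N_k}\|P_k^{-1}P_{kj}\|<1 \tag{7}
$$

in an induced norm, or

$$
\begin{bmatrix}
\frac{1}{1+p_k}P_k&\frac12\big[P_{kj_1}\ \cdots\ P_{kj_{p_k}}\big]\\[2pt]
*&\operatorname{diag}\big(\frac{1}{1+p_j}P_j\big)_{j\in\mathcal N_k}
\end{bmatrix}>0. \tag{8}
$$

Condition (8) suffices because its quadratic forms at $\xi_{[k]}$ add up to $\xi^\top P\xi$. We use neither condition.

## 4 The distributed KYP-Lemma

Consider $\dot\xi=\widetilde A\xi+Bu$, $y=E\xi$, where $\widetilde A$ and $E$ are structured, $B=\operatorname{diag}(B_1,\dots,B_N)$, and each subsystem has as many inputs as outputs. Its transfer matrix $G(s)=E(sI-\widetilde A)^{-1}B$ is *strictly positive real* if $G(s-\delta)$ is positive real for some $\delta>0$ [9, Chapter 6]. The next statement is [5, Theorem 2] with hypothesis (7) deleted.

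**Theorem 1 (Distributed KYP-Lemma).** *Let (4) hold, and let $Q_k+S_k\le0$ and $B_k^\top\mathbf P_k=\mathbf E_k$ for all $k$. Then $G$ is strictly positive real.*

**Proof.** We have $P>0$ by Lemma 1, and $B^\top P=E$ row by row. With $\alpha=\epsilon/\lambda_{\max}(P)$, (5) and (6) give

$$
2\xi^\top P\widetilde A\xi=\sum_k\xi_{[k]}^\top Q_k\xi_{[k]}\le-\epsilon|\xi|^2\le-\alpha\,\xi^\top P\xi .
$$

For complex $s$ and $\xi$, it follows that

$$
2\operatorname{Re}\,\xi^*P(sI-\widetilde A)\xi\ge(2\operatorname{Re}s+\alpha)\,\xi^*P\xi .
$$

If $\operatorname{Re}s>-\alpha/2$, then $sI-\widetilde A$ is therefore invertible, and the choice $\xi=(sI-\widetilde A)^{-1}Bu$ yields $\operatorname{Re}\,u^*G(s)u\ge0$ for every complex $u$. Thus $G(s-\alpha/4)$ is positive real. ∎

## 5 Distributed estimator design

### 5.1 Estimator setup

The estimators of [5] are

$$
\begin{aligned}
\dot{\hat x}_k={}&A\hat x_k+B_\phi\phi(v_k)+B_\theta\theta(\widetilde H\hat x_k)+g(u)+L_k(y_k-C_k\hat x_k)+\sum_{j\in\mathcal N_k}K_{kj}(\hat x_j-\hat x_k),\\
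v_k={}&H\hat x_k+\widetilde L_k(y_k-C_k\hat x_k)+\sum_{j\in\mathcal N_k}\widetilde K_{kj}(\hat x_j-\hat x_k).
\end{aligned}\tag{9}
$$

Their gains define structured matrices $\widetilde A$ and $E$ with the blocks

$$
\begin{aligned}
A_k&=A-L_kC_k-\sum_{j\in\mathcal N_k}K_{kj},& A_{kj}&=K_{kj},\\
E_k&=H-\widetilde L_kC_k-\sum_{j\in\mathcal N_k}\widetilde K_{kj},& E_{kj}&=\widetilde K_{kj}.
\end{aligned}\tag{10}
$$

Put $\psi_k=\phi(Hx)-\phi(v_k)$ and $\Delta_k=\theta(\widetilde Hx)-\theta(\widetilde H\hat x_k)$. Since $\hat x_j-\hat x_k=e_k-e_j$, equations (1) and (9) give

$$
\dot e_k=\mathbf A_ke_{[k]}+B_\phi\psi_k+B_\theta\Delta_k+B_ww,\qquad Hx-v_k=\mathbf E_ke_{[k]}. \tag{11}
$$

### 5.2 Filter gains design

**Theorem 2 ($\mathcal H_\infty$-performance).** *Consider the plant (1), (2) in the setting of Section 2, including Assumption 1. Let (4) hold with $\overline W_k=W_k+\widetilde H^\top\widetilde H$, and define $Q_k,S_k$ by (5) and (10). Suppose that, for all $k$,*

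$$
\begin{bmatrix}
Q_k+S_k&\mathbf P_k^\top B_\theta&\mathbf P_k^\top B_w\\
*&-\tau^2I&0\\
*&*&-\gamma^2I
\end{bmatrix}\le0 \tag{12}
$$

*and*

$$
\mathbf E_k=-B_\phi^\top\mathbf P_k. \tag{13}
$$

*Then the estimators (9) solve Problem 1 with $I_0=e(0)^\top Pe(0)$.*

**Proof.** The upper left block of (12) and Lemma 1 give $P>0$. Let $V=e^\top Pe$, so that $\dot V=\sum_k2(Pe)_k^\top\dot e_k$ almost everywhere.

By (13), (11) and the monotonicity of $\phi$,

$$
(Pe)_k^\top B_\phi\psi_k=-(Hx-v_k)^\top\psi_k\le0 .
$$

We drop this term and evaluate (12) at $\operatorname{col}(e_{[k]},\Delta_k,w)$:

$$
\begin{aligned}
2(Pe)_k^\top\dot e_k&\le2(\mathbf P_ke_{[k]})^\top\big(\mathbf A_ke_{[k]}+B_\theta\Delta_k+B_ww\big)\\
&\le-e_{[k]}^\top S_ke_{[k]}+\tau^2|\Delta_k|^2+\gamma^2|w|^2 .
\end{aligned}
$$

By (2), $\tau^2|\Delta_k|^2\le|\widetilde He_k|^2$. Summing over $k$ and using (6) with $\mu=1$, we obtain

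$$
\dot V\le-\epsilon|e|^2-\sum_ke_k^\top W_ke_k+N\gamma^2|w|^2 . \tag{14}
$$

Hence, for every $T$ in the interval of existence,

$$
V(T)+\sum_k\int_0^Te_k^\top W_ke_k\,dt\le I_0+N\gamma^2\|w\|_{\mathcal L_2}^2 .
$$

Since $P>0$, the error is bounded. By Assumption 1, $x$ and $\hat x_k=x-e_k$ are bounded on finite intervals, so the solution exists for all $t\ge0$. Letting $T\to\infty$ proves (ii). If $w=0$, then (14) gives $V(t)\le V(0)\exp(-\epsilon t/\lambda_{\max}(P))$, which proves (i). ∎

**Remark 2.** The hypotheses of [5, Theorem 3] are the strict form of (12), the equations (13), and the LMIs (8), which include $P_k>0$. Theorem 2 thus contains that result, with the same gains, the same $\gamma$ and the same $I_0$. As in [5], condition (12) is bilinear in $P$ and the gains. We do not address its numerical solution.

## 6 Example

We show that Theorem 2 certifies gains to which [5, Theorem 3] does not apply. Take the scalar plant $\dot x=-\phi(x)+w$ with $\phi$ continuous and nondecreasing, and $y_1=y_2=y_3=x$. Thus $A=B_\theta=\widetilde H=0$, $B_\phi=-1$ and $H=B_w=C_k=1$, and we may set $\theta=0$, $\tau=1$. Assumption 1 holds because $x\dot x\le|x|\,(|\phi(0)|+|w|)$.

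Let the edges be $\{1,2\}$ and $\{1,3\}$. With $\rho=3/5$, choose

$$
K_{kj}=-13\rho,\qquad L_k=13(1+\rho p_k),\qquad \widetilde K_{kj}=\rho,\qquad \widetilde L_k=-\rho p_k .
$$

Then (13) determines $P$ uniquely, and

$$
P=E=\begin{bmatrix}1&\rho&\rho\\ \rho&1&0\\ \rho&0&1\end{bmatrix},\qquad \widetilde A=-13P .
$$

Both dominance conditions fail at $k=1$: the sum in (7) is $6/5$, and the Schur complement of the lower right block in (8) is $1/3-9/25<0$.

Now let $\gamma=1$, $\epsilon=W_k=1/5$ and $(\pi_1,\pi_2,\pi_3)=(1,2,2)$. For each $k$, we have $p_k\pi_k=2$ and $\sum_{j\in\mathcal N_k}\pi_j^{-1}=1$. Put

$$
z=\xi_k+\rho\sum_{j\in\mathcal N_k}\xi_j,\qquad R=25z^2+\sum_{j\in\mathcal N_k}\pi_j\xi_j^2 .
$$

The Cauchy–Schwarz inequality gives $\xi_k^2\le(\tfrac1{25}+\rho^2)R=\tfrac25R$. The quadratic form of (12) at $\operatorname{col}(\xi_{[k]},d,w)$ is therefore

$$
\tfrac{12}{5}\xi_k^2-R-d^2-(z-w)^2\le-\tfrac1{25}R-d^2-(z-w)^2 .
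$$

So (12) holds, even strictly, and Theorem 2 applies.

## 7 Conclusion

Once $Q_k$ is factored through the $k$-th block row of $P$, the theorem of Wu and Allgöwer follows from the counting inequality (6). For $\mu\ge1$ this inequality makes the Lyapunov function positive definite, and at $\mu=1$ it gives the dissipation inequality. The dominance LMIs can thus be replaced by $P_k>0$ in the design conditions without weakening the guarantees.

## References

[1] R. E. Kalman. A new approach to linear filtering and prediction problems. *Transactions of the ASME, Journal of Basic Engineering*, 82:35–45, 1960.

[2] D. G. Luenberger. Observers for multivariable systems. *IEEE Transactions on Automatic Control*, 11(2):190–197, 1966.

[3] V. Ugrinovskii. Distributed robust filtering with $H_\infty$ consensus of estimates. *Automatica*, 47(1):1–13, 2011.

[4] M. Arcak and P. Kokotović. Nonlinear observers: a circle criterion design and robustness analysis. *Automatica*, 37:1923–1930, 2001.

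[5] J. Wu and F. Allgöwer. Distributed nonlinear observer with robust performance – a circle criterion approach. arXiv:1604.03014, 2016.

[6] C.-Y. Zhang, S. Luo, A. Huang, and J. Lu. The eigenvalue distribution of block diagonally dominant matrices and block H-matrices. *Electronic Journal of Linear Algebra*, 20:621–639, 2010.

[7] P. Gahinet and P. Apkarian. A linear matrix inequality approach to $H_\infty$ control. *International Journal of Robust and Nonlinear Control*, 4(4):421–448, 1994.

[8] D. G. Feingold and R. S. Varga. Block diagonally dominant matrices and generalizations of the Gerschgorin circle theorem. *Pacific Journal of Mathematics*, 12(4):1241–1250, 1962.

[9] H. K. Khalil. *Nonlinear Systems*, 3rd edition. Prentice Hall, 2001.
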